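# A Direct Proof of the Equivalence Between Sparse Approximation and Support Vector Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of a theorem of Girosi (1997). Suppose that the data are noiseless samples of a function in a real Reproducing Kernel Hilbert Space. The theorem compares Support Vector Machine (SVM) regression, with $C=\infty$, to Basis Pursuit De-Noising in the norm of that space, with one kernel function per data point and coefficients that sum to zero. The two techniques lead to the same quadratic programming problem, and to the same function up to the constant term of the SVM. Our proof tests the sparse solution against two changes: moving weight between two coefficients, and shrinking all the coefficients. The first shows that the solution satisfies the SVM constraints, and the second that it has the least norm among the functions that do. No Lagrange multipliers, subgradients, duality theorems or series expansions are used. The proof covers every $\epsilon\ge 0$ and allows a singular kernel matrix.

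## 1 Introduction

Support Vector Machines (Vapnik, 1995) and Basis Pursuit De-Noising (Chen, Donoho and Saunders, 1998) both approximate a function with few terms, but they start from different principles. An SVM looks for the smoothest function that fits the data within a tolerance $\epsilon$. Basis Pursuit De-Noising looks for a good reconstruction whose coefficients have small $L_1$ norm. Girosi (1997, Statement 4.1) showed that the two agree on noiseless data, provided that the reconstruction error is measured in the norm of a Reproducing Kernel Hilbert Space (RKHS) and the coefficients sum to zero. Szabó and Lőrincz (2006) generalized the result, and Jaggi (2013) gave a different equivalence for SVM classifiers.

Girosi's proof has two parts. The first expands a square to turn the sparse problem into a quadratic programming (QP) problem. It is already as short as one could wish, and we keep it. The second part, in his appendix B, shows that this QP problem solves the variational problem that defines the SVM. It uses a series expansion of the kernel, two families of slack variables and four families of Lagrange multipliers. One can instead appeal to convex duality (Moreau, 1965; Rifkin and Lippert, 2007), which moves the work into a general theorem and the calculation of a conjugate function.

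The most economical earlier route that we know combines two results on the Lasso. Cristofari (2022, Theorem 2.2 and Proposition 2.4) derives coordinatewise optimality conditions under a zero-sum constraint, by cases on the signs of the coefficients. Tibshirani and Taylor (2012, Lemma 3) use conditions of this kind, for the unconstrained Lasso, to show that the residual is a projection onto a polyhedron.

In this paper we show that the coordinatewise conditions can be skipped. Two inequalities suffice, each takes one line to prove, and neither depends on the sign of any coefficient. The devices themselves are known. Moving two coefficients at a time is the basic step of Platt (1998), and Shevade et al. (2000) test the optimality of an SVM by comparing two thresholds. Meyer (2001) characterizes the minimizer in total variation de-noising by perturbing it in an arbitrary direction and along itself. Our last step is the projection argument used by Tibshirani and Taylor. Our contribution is to combine these devices into a proof of Girosi's theorem, constant term included, that relies on no result from optimization theory.

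Sections 2 and 3 define the two techniques. Section 4 contains the whole proof and ends with the statement of the theorem. Section 5 collects some remarks. Two appendices, which the proof does not need, discuss the constant term and finite values of $C$.

## 2 Support Vector Machines for Noiseless Data

Let $\mathcal H$ be a real RKHS with kernel $K$, scalar product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We are given a number $\epsilon\ge0$ and data $\{(\mathbf x_i,y_i)\}_{i=1}^l$, where $y_i=f(\mathbf x_i)$ for some $f\in\mathcal H$. For $\mathbf u\in\mathbb R^l$ we write

$$g_{\mathbf u}=\sum_{i=1}^l u_iK(\cdot\,;\mathbf x_i).$$

All we need to know about the kernel is the reproducing property, which gives

$$\langle h,g_{\mathbf u}\rangle=\sum_{i=1}^l u_i\,h(\mathbf x_i)\qquad\text{for all }h\in\mathcal H. \tag{1}$$

An SVM fits a model $h+c$, with $h\in\mathcal H$ and $c\in\mathbb R$, by minimizing

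$$\frac12\|h\|^2+C\sum_{i=1}^l|y_i-h(\mathbf x_i)-c|_\epsilon,\qquad |z|_\epsilon=\max(|z|-\epsilon,0). \tag{2}$$

For noiseless data Girosi takes $C=\infty$, so that the second term becomes a constraint.

**Problem 2.1** *Minimize $\frac12\|h\|^2$ over $h\in\mathcal H$ and $c\in\mathbb R$, subject to*

$$|y_i-h(\mathbf x_i)-c|\le\epsilon,\qquad i=1,\dots,l. \tag{3}$$

The QP problem used to train this machine is the following.

**Problem 2.2** *Minimize*

$$R(\boldsymbol\alpha^*,\boldsymbol\alpha)=\epsilon\sum_{i}(\alpha_i^*+\alpha_i)-\sum_{i}y_i(\alpha_i^*-\alpha_i)+\frac12\sum_{i,j}(\alpha_i^*-\alpha_i)(\alpha_j^*-\alpha_j)K(\mathbf x_i;\mathbf x_j)$$

*subject to $\boldsymbol\alpha^*,\boldsymbol\alpha\ge0$, $\ \sum_i(\alpha_i^*-\alpha_i)=0$, and $\alpha_i^*\alpha_i=0$ for all $i$.*

We do not assume any relation between these two problems. It will come out of the proof.

## 3 Sparse Approximation in the Norm of the RKHS

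Girosi's version of Basis Pursuit De-Noising approximates $f$ by a function $g_{\mathbf a}$, which is required to have zero mean: $\langle g_{\mathbf a},1\rangle=0$. He normalizes each kernel function to have mean one, so this requirement says exactly that $\mathbf a$ lies in the subspace

$$Z=\Big\{\mathbf a\in\mathbb R^l:\ \sum_i a_i=0\Big\}.$$

**Problem 3.1** *Minimize over $\mathbf a\in Z$ the cost function*

$$E[\mathbf a]=\frac12\|f-g_{\mathbf a}\|^2+\epsilon\|\mathbf a\|_1,\qquad \|\mathbf a\|_1=\sum_i|a_i|.$$

## 4 The Equivalence of the Two Techniques

For $\mathbf a\in Z$, let $r_i=y_i-g_{\mathbf a}(\mathbf x_i)$ be the residuals. Since the data are noiseless, $r_i$ is the value of $f-g_{\mathbf a}$ at $\mathbf x_i$. Expanding the square and using eq. (1), we get for every $\mathbf u\in Z$

$$E[\mathbf a+\mathbf u]-E[\mathbf a]=-\sum_i u_ir_i+\frac12\|g_{\mathbf u}\|^2+\epsilon\big(\|\mathbf a+\mathbf u\|_1-\|\mathbf a\|_1\big). \tag{4}$$

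We use this identity first at the origin and then at a minimizer.

### 4.1 The same QP problem

Let $\mathbf u^+$ and $\mathbf u^-$ be the positive and negative parts of $\mathbf u$. The map $\mathbf u\mapsto(\mathbf u^+,\mathbf u^-)$ is a bijection from $Z$ onto the feasible set of Problem 2.2. By eq. (1) we have $\|g_{\mathbf u}\|^2=\sum_{i,j}u_iu_jK(\mathbf x_i;\mathbf x_j)$, so eq. (4) with $\mathbf a=0$ reads

$$E[\mathbf u]-E[0]=R(\mathbf u^+,\mathbf u^-).$$

Problems 3.1 and 2.2 are therefore the same problem.

### 4.2 The same solution

Problem 3.1 has a solution. If $\epsilon>0$, this is because $E$ is continuous and $E[\mathbf a]\ge\epsilon\|\mathbf a\|_1$. If $\epsilon=0$, we project $f$ orthogonally onto the finite dimensional space $\{g_{\mathbf a}:\mathbf a\in Z\}$.

Fix any solution $\mathbf a$ and put $g=g_{\mathbf a}$. Then (4) is nonnegative for every $\mathbf u\in Z$. We make two choices of $\mathbf u$, with $0<t<1$, and each time we divide by $t$ and let $t\to0$. The term $\frac12\|g_{\mathbf u}\|^2$ is of order $t^2$ and disappears.

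- *Moving weight.* Take $\mathbf u=t(\mathbf e_i-\mathbf e_j)$, where the $\mathbf e_i$ are the coordinate vectors. The $L_1$ norm grows by at most $2t$, so
$$r_i-r_j\le2\epsilon\qquad\text{for all }i,j. \tag{5}$$

- *Shrinking.* Take $\mathbf u=-t\mathbf a$. The $L_1$ norm drops by $t\|\mathbf a\|_1$, so
$$\sum_i a_ir_i\ge\epsilon\|\mathbf a\|_1. \tag{6}$$

By (5), every residual is within $\epsilon$ of the midpoint

$$b=\tfrac12\big(\max_i r_i+\min_i r_i\big). \tag{7}$$

In other words, $(g,b)$ satisfies the constraints (3).

Now let $(h,c)$ be any pair that satisfies (3), and let $d_i=y_i-h(\mathbf x_i)-c$ be its errors. The value of $h-g$ at $\mathbf x_i$ is $r_i-d_i-c$. Using eq. (1) and $\sum_i a_i=0$, and then (6) and $|d_i|\le\epsilon$, we obtain

$$\langle h-g,g\rangle=\sum_i a_ir_i-\sum_i a_id_i\ \ge\ \epsilon\|\mathbf a\|_1-\epsilon\|\mathbf a\|_1=0. \tag{8}$$

Hence $\|h\|^2\ge\|g\|^2+\|h-g\|^2$, and so $\|h\|>\|g\|$ unless $h=g$. We have proved the following.

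**Statement 4.1 (Girosi's equivalence)** *Let $\mathcal H$ be a real RKHS, let $y_i=f(\mathbf x_i)$ for $i=1,\dots,l$ with $f\in\mathcal H$, and let $\epsilon\ge0$. Then the sparse approximation Problem 3.1 has a solution, and:*

1. *Its solutions correspond one to one to those of the QP Problem 2.2, through $\mathbf a=\boldsymbol\alpha^*-\boldsymbol\alpha$.*
2. *If $\mathbf a$ is any of its solutions and $b$ is given by eq. (7), then $(g_{\mathbf a},b)$ solves the SVM Problem 2.1. Every solution $(h,c)$ of Problem 2.1 has $h=g_{\mathbf a}$.*

*Thus the two techniques solve the same QP problem and give the same function, up to the constant term of the SVM.*

## 5 Conclusions and remarks

Girosi's equivalence follows from the expansion of a square and two perturbations of the sparse solution. We close with some observations.

- The usual derivations first obtain optimality conditions for the individual coefficients, with $b$ as the multiplier of the zero-sum constraint. The existence of the multipliers must then be quoted or proved. Here $b$ is the midpoint of $l$ numbers, and the single inequality (6) replaces all the conditions on signs. The form of the SVM solution, its existence and the uniqueness of $h$ come from the same argument.

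- The description of the support vectors is now a consequence. By (6) we have $\sum_i a_i(r_i-b)\ge\epsilon\|\mathbf a\|_1$, while the $i$-th term is at most $\epsilon|a_i|$. So equality holds in every term, and $r_i-b=\epsilon\,\mathrm{sign}(a_i)$ whenever $a_i\ne0$. The same reasoning applies to any optimal constant, so that constant is unique if $\mathbf a\neq0$.

- The constraint $\alpha_i^*\alpha_i=0$ can be dropped from Problem 2.2. Subtracting $m=\min(\alpha_i^*,\alpha_i)$ from both variables leaves their difference unchanged and lowers $R$ by $2\epsilon m$. For $\epsilon>0$ the constraint therefore holds automatically at a minimum.

- We did not use Girosi's assumption that $f$ has zero mean. The data points may repeat and the kernel matrix may be singular. In that case $\mathbf a$ need not be unique, but $g_{\mathbf a}$ is.

- Like the original theorem, Statement 4.1 is about noiseless data. We make no claim about the tentative extension to noisy data in Girosi's appendix C.

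## A The Constant Term

The sparse model has no constant term, and Girosi argues that the SVM can do without one for the usual kernels. The constant in Statement 4.1 nevertheless cannot be set to zero, even when $\mathcal H$ contains the constants and all of his normalizations hold.

**Example:** Let $K(x;x')=1+xx'$. Then $\mathcal H$ consists of the functions $c_0+c_1x$, with squared norm $c_0^2+c_1^2$. Every kernel function has mean one, and $f(x)=x$ has mean zero. Take $x_1=0$, $x_2=2$ and $\epsilon=\frac12$. For $\mathbf a=(-s,s)$ we have $g_{\mathbf a}=2sx$ and $E=\frac12(1-2s)^2+|s|$, which is least at $s=\frac14$. The sparse solution is $x/2$, and the SVM solution is $x/2+\frac12$. Without the constant, the error at $x_2$ would be $1>\epsilon$.

If we remove both the constant $c$ from Problem 2.1 and the zero-sum constraint from Problems 2.2 and 3.1, the two functions coincide exactly. The proof is the same with $Z=\mathbb R^l$ and $b=c=0$, except that the first perturbation is $\mathbf u=\pm t\mathbf e_i$, which gives $|r_i|\le\epsilon$.

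## B Large Finite Values of C

Under the hypotheses of Statement 4.1, the choice $C=\infty$ can be replaced by any $C>\max_i|a_i|$, where $\mathbf a$ is a solution of Problem 3.1. For an arbitrary pair $(h,c)$ we have $|d_i|\le\epsilon+|d_i|_\epsilon$, so the calculation in (8) gives $\langle h-g,g\rangle\ge-\sum_i|a_i|\,|d_i|_\epsilon$. Therefore

$$\frac12\|h\|^2+C\sum_i|d_i|_\epsilon\ \ge\ \frac12\|g\|^2+\frac12\|h-g\|^2+\sum_i\big(C-|a_i|\big)|d_i|_\epsilon .$$

The pair $(g,b)$ gives the functional (2) the value $\frac12\|g\|^2$. So $(h,c)$ minimizes (2) exactly when $h=g$ and the constraints (3) hold, that is, exactly when it solves Problem 2.1.
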